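# STANDARDIZED-BIAS ROBUSTNESS AND SELF-CONCORDANCE IN EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which regular exponential families admit an estimator that is standardized-bias (SB) robust with respect to the Kullback–Leibler discrepancy. When any fitted distribution is allowed, the minimax bias under $\varepsilon$-contamination, $\varepsilon\le1/2$, is within universal constants of $\min(\Gamma\varepsilon,\sqrt\varepsilon)$. Here $\Gamma$ is the largest ratio of standard deviation to mean absolute deviation of a linear statistic. It follows that an SB-robust estimator exists if and only if the cumulant function is self-concordant.

For every such family we construct an estimator with error of order $\sqrt K(\varepsilon+\sqrt{d/n})$, where $d$ is the dimension and $K$ is the largest kurtosis. It runs in polynomial time, given routines for maximum likelihood, Fisher information and simulation. The guarantee needs a polynomial sample size and, in general, $\varepsilon\le c/(K^2d)$. The range is $\varepsilon\le c/\log(d+1)$ for log-concave carriers. It is $\varepsilon\le c$ for the von Mises–Fisher, Bingham and normal families, in all dimensions and at all parameter values.

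*Key words and phrases.* Bingham distribution, breakdown slope, contamination bias, exponential family, SB-robustness, self-concordance, von Mises–Fisher distribution.

## 1. Introduction

Ko and Guttorp (1988) observed that a bounded influence function says little about a direction estimate unless the bound is compared with the spread of the data. He and Simpson (1992) turned this into a criterion for general parametric models. They measured the damage done by contamination with the Kullback–Leibler (KL) discrepancy, and asked that the resulting breakdown slope stay away from zero throughout the model. They verified this property, SB-robustness, for several estimators of the von Mises direction. They also remarked that in some models no estimator has it.

Two questions remain. Which models admit an SB-robust estimator? When one exists, can it be computed, with a constant that does not deteriorate with the dimension?

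The first question can be reduced to a modulus of continuity with respect to variation distance [Donoho and Liu (1988), He and Simpson (1993), Chen, Gao and Ren (2018)]. The modulus must then be evaluated model by model, and it can be delicate. For normal mixtures, the Hellinger modulus is slightly worse than linear [Jung and Gao (2026)].

For the second question, the classical constructions are not enough. The slope bound obtained by He and Simpson (1992) on the sphere in $\mathbb R^p$ decays like $p^{-1/2}$, and He and Simpson (1993) showed that locally linear estimators cannot be bias minimax in high dimensions. Kato and Eguchi (2016) study divergence-based joint estimators of direction and concentration.

Polynomial-time estimators for exponential families were given by Prasad, Suggala, Balakrishnan and Ravikumar (2020), whose error scales as $\sqrt\varepsilon$, and by Diakonikolas, Kane, Stewart and Sun (2021). The latter is the closest earlier work. It obtains error $\varepsilon\log(1/\varepsilon)$, under the more severe total variation contamination, on a bounded parameter set where the Fisher information is uniformly comparable to one fixed matrix. This excludes the concentrated limits that SB-robustness is meant to control.

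The linear rate is known in polynomial time for a normal mean with known covariance, and for certain symmetric sub-Gaussian relatives [Diakonikolas et al. (2018), Diakonikolas, Kane, Pensia and Pittas (2023)]. With unknown covariance, the first of these algorithms takes quasi-polynomial time.

This article treats all regular exponential families. Section 2 defines the measures of stability. Section 3 evaluates the minimax bias up to universal constants and answers the first question: an SB-robust estimator exists exactly when the cumulant function is self-concordant in the sense of Nesterov and Nemirovskii (1994). Otherwise the minimax bias has order $\sqrt\varepsilon$, so no intermediate rate occurs as $\varepsilon\to0$. Self-concordance and its variants have served in statistics as tools for proving upper bounds [Ostrovskii and Bach (2021), Liu et al. (2024)]. Here the property is also necessary.

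Section 4 addresses computation. From a pilot estimate of constant accuracy, a polynomial-time procedure reaches error of order $\varepsilon+\sqrt{d/n}$, using only a local bound on kurtosis. It needs no symmetry, no concentration of quadratic forms and no knowledge of $\varepsilon$. We then construct a pilot for every self-concordant family. The amount of contamination that this pilot tolerates may decrease with $d$, but it is dimension-free under a growth condition on the variance function. Section 5 verifies that condition for the von Mises–Fisher, Bingham and normal families. The proofs are collected in Section 6.

## 2. Generalities: Bias, breakdown slope and standardized scores

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R^d$ that is not carried by a hyperplane, and set
$$dP_\theta=e^{\theta'x-\psi(\theta)}\,d\nu,\qquad \psi(\theta)=\log\int e^{\theta'x}\,d\nu .$$
Throughout, the family is *regular*, meaning that $\Theta=\{\psi<\infty\}$ is nonempty and open. Write $m(\theta)=\nabla\psi(\theta)$, $V(\theta)=\nabla^2\psi(\theta)$ and $\|v\|_\theta^2=v'V(\theta)v$. We identify an observation with its sufficient statistic, which lies in the closed convex hull $\mathcal C$ of the support of $\nu$. The map $m$ is a bijection of $\Theta$ onto the interior of $\mathcal C$ [Brown (1986), Theorem 3.6].

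The letters $c$ and $C$ denote positive universal constants, which may change from line to line, and $\asymp$ denotes equality up to such constants. We write $Pf=\int f\,dP$. The distances we use are
$$d_{\rm KL}^2(P,Q)=2\int\log\frac{dP}{dQ}\,dP,\qquad d_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad d_{\rm V}(P,Q)=\sup_E|P(E)-Q(E)|.$$
They satisfy $d_{\rm H}\le d_{\rm KL}/\sqrt2$ and $d_{\rm H}^2\le2d_{\rm V}$.

A functional $T$ assigns a fitted distribution to each distribution. It is *proper* if its values lie in the family. Its bias at $\theta$, and the minimax bias, are
$$b_T(\varepsilon;\theta)=\sup_Gd_{\rm KL}\big(P_\theta,\,T((1-\varepsilon)P_\theta+\varepsilon G)\big),\qquad b^*(\varepsilon)=\inf_T\sup_\theta b_T(\varepsilon;\theta).$$
The infimum is over all functionals, proper or not.

Following He and Simpson (1992), the breakdown function and the lower breakdown slope are
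$$\varepsilon^*(\delta;\theta)=\inf\{\varepsilon:b_T(\varepsilon;\theta)\ge\delta\},\qquad \beta^-(\theta)=\liminf_{\delta\downarrow0}\varepsilon^*(\delta;\theta)/\delta .$$
We call $T$ *SB-robust* if $\inf_\theta\beta^-(\theta)>0$. This is their criterion applied to the whole parameter. Their Lemma 2.1(i) states that
$$\limsup_{\varepsilon\downarrow0}b_T(\varepsilon;\theta)/\varepsilon\le1/\beta^-(\theta).\tag{2.1}$$

A *standardized score* is a variable $Z=v'(X-m(\theta))/\|v\|_\theta$ with $X\sim P_\theta$. Taking suprema over all $\theta\in\Theta$ and $v\ne0$, define
$$\Gamma=\sup\frac1{E|Z|},\qquad M=\sup|EZ^3|,\qquad K=\sup EZ^4 .$$
The condition $M<\infty$ says that
$$|D^3\psi(\theta)[v,v,v]|\le M\{D^2\psi(\theta)[v,v]\}^{3/2}\qquad\text{for all }\theta,v,$$
that is, $\psi$ is *self-concordant*. For a single distribution, the mean absolute deviation gives no control of skewness or kurtosis. For a family closed under exponential tilting, it does.

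**PROPOSITION 2.1.** *In every regular family,*
$$\Gamma^2\le K\le168\max(1,M^2),\qquad M\le10\Gamma^2 .$$
*In particular, the three quantities are finite together, and $\Gamma\le\sqrt K\le130\Gamma^2$.*

## 3. Existence of SB-robust estimators

The single number $\Gamma$ determines the order of the whole minimax bias curve. The dimension plays no further part.

**THEOREM 3.1.** *For every regular family and $0<\varepsilon\le1/2$,*
$$\tfrac15\min(\Gamma\varepsilon,\sqrt\varepsilon)\le b^*(\varepsilon)\le16\min(\Gamma\varepsilon,\sqrt\varepsilon).\tag{3.1}$$
*If $\Gamma<\infty$, one proper Fisher consistent functional satisfies $b_T(\varepsilon;\theta)\le16\Gamma\varepsilon$ for all $\theta$ and all $\varepsilon<1/(64\Gamma^2)$.*

The rate $\sqrt\varepsilon$ is attained by reporting the contaminated distribution itself. So when $\Gamma=\infty$, knowing the model improves the worst-case bias by at most a constant factor.

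**THEOREM 3.2.** *For a regular family, the following are equivalent.*

(a) *An SB-robust functional exists.*

(b) *A proper, Fisher consistent, SB-robust functional exists.*

(c) $\liminf_{\varepsilon\downarrow0}b^*(\varepsilon)/\sqrt\varepsilon=0$.

(d) *The ratio $d_{\rm H}/d_{\rm V}$ is bounded over pairs of distinct members of the family.*

(e) *The cumulant function is self-concordant.*

**EXAMPLE 3.1.** If $\nu$ has a log-concave density, every standardized score is log-concave. The skewness of a log-concave variable is at most 2 [Bubeck and Eldan (2019)]. All these families therefore admit SB-robust estimators with one universal constant.

**EXAMPLE 3.2.** The binomial and Poisson families have unbounded skewness, so they admit no SB-robust estimator. A smooth density on a compact space is no protection either. The Fisher–Bingham family on the sphere contains the densities proportional to $\exp\{\kappa(\mu'x)^2+s\mu'x\}$. As $\kappa\to\infty$, the law of $\mu'X$ tends to a law on $\{-1,1\}$ whose ratio of standard deviation to mean absolute deviation is $\cosh s$. Hence $\Gamma=\infty$ and $b^*(\varepsilon)\asymp\sqrt\varepsilon$.

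## 4. SB-robust estimation in polynomial time

We now observe $n$ independent draws from $(1-\varepsilon)P_{\theta_*}+\varepsilon G$, with empirical distribution $H_n$. All of $\theta_*$, $\varepsilon$ and $G$ are unknown.

We assume routines that evaluate $m$, $V$ and the maximum likelihood map $m^{-1}$, and that simulate from $P_\theta$. Running time counts calls to these routines, real arithmetic operations and eigendecompositions. In this section $K$ may be any known upper bound for the relevant kurtoses, and $k=\sqrt K$.

First suppose that a pilot value $\theta_0$ is given. We need only a local assumption.

> **(A)** The ball $\{\theta:\|\theta-\theta_0\|_{\theta_0}\le1/k\}$ lies in $\Theta$, and $EZ^4\le K$ for every standardized score at every point of it.

If $K$ bounds the kurtosis throughout the family, (A) holds at every $\theta_0$ (Lemma 6.2).

Make an affine change of coordinates so that $\theta_0=0$, $m(0)=0$ and $V(0)=I$. With universal constants $c_0,c_1,C_1$ fixed in the proof, put
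$$\eta=c_1/K,\qquad A_0=(\eta/d)I,\qquad \chi(x)=1\{|x|^2\le d/\eta\},\qquad w_A(x)=\frac{\chi(x)}{(1+x'Ax)^2}.$$
Let $\delta_j=2^{-j}c_0/k$. For $j=0,1,\dots$, as long as $\delta_j\ge n^{-1/2}$, set $\tau=C_1k\delta_j$ and $N=\lceil4d^2/(\eta\tau)\rceil$, and perform two steps.

> **(S1)** Start from $A=A_0$. While the largest eigenvalue of $(H_n-P_{\theta_j})(w_Axx')$ exceeds $\tau$, but at most $N$ times, add $(\eta/N)vv'$ to $A$, where $v$ is a corresponding unit eigenvector.
>
> **(S2)** Project $(H_n-P_{\theta_j})(w_Ax)$ on the ball of radius $\delta_j$ about 0. Add the result to $\theta_j$ to obtain $\theta_{j+1}$.

Let $\hat\theta$ be the last iterate. The model integrals are computed by simulation to accuracy $n^{-1/2}$, in operator norm and Euclidean norm respectively.

**THEOREM 4.1.** *Suppose that $\theta_0$ is nonrandom, that (A) holds and that $\|\theta_*-\theta_0\|_{\theta_0}\le c_0/\sqrt K$. Then $\hat\theta$ is computed in time polynomial in $n$, $d$ and $K$. For every $u\ge1$, with probability at least $1-e^{-u}$,*
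$$d_{\rm KL}(P_{\theta_*},P_{\hat\theta})\le C\sqrt K\left(\varepsilon+\sqrt{\frac{d+u}{n}}\right).\tag{4.1}$$

The usual spectral filter [Diakonikolas et al. (2016)] removes only $O(\varepsilon)$ of the clean data, and its error depends on the tails of the model. The weights $w_A$ may remove a fixed fraction of the clean data, however small $\varepsilon$ is. This does no harm, because the same weights are applied to the model.

Weighting both data and model goes back at least to Windham (1995). The use of the one-sidedness of contamination comes from Diakonikolas et al. (2018). Successive refinement of the fit appears there and in Diakonikolas, Kane, Stewart and Sun (2021).

It remains to construct a pilot. We use either of two conditions, with known constants $L_1,L_2\ge1$.

> **(B1)** For all $\theta,\tilde\theta\in\Theta$, with $h=m(\tilde\theta)-m(\theta)$,
> $$V(\tilde\theta)\preceq L_1\{1+h'V(\theta)^{-1}h\}V(\theta).$$
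>
> **(B2)** For all $\theta$ and symmetric $B$, with $x=V(\theta)^{-1/2}(X-m(\theta))$,
> $$\operatorname{Var}_\theta(x'Bx)\le L_2\operatorname{tr}B^2 .$$

Every self-concordant family satisfies (B2) with $L_2=Kd$. Indeed, the standard deviation of $x'Bx$ is at most $\sqrt K$ times the sum of the absolute eigenvalues of $B$.

For a log-concave carrier one may take $L_2=C\log(d+1)$. This follows from the theorem of Klartag (2023) that $\operatorname{Var}f\le C\log(d+1)\,E|\nabla f|^2$ under any isotropic log-concave law on $\mathbb R^d$.

The pilot is a spectral filter standardized at its own current fit, in the manner of the normal covariance filter of Diakonikolas et al. (2016). Its inputs are vectors $Y_i$, a positive definite matrix function $W$ and a number $L$. All weights $\omega_i$ start at 1.

> **(F)** Compute the weighted mean $y$ and weighted covariance $\Sigma$ of the $Y_i$. Let $\lambda$ be the maximum of $v'\Sigma v$ subject to $v'W(y)v=1$, attained at $v$. If $\lambda\le25L$, stop. Otherwise put $t_i=\{v'(Y_i-y)\}^2$, multiply each $\omega_i$ by $1-t_i/\max\{t_l:\omega_l>0\}$, and repeat.

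Under (B1), take $Y_i=X_i$, $W=V\circ m^{-1}$ and $L=L_1$. Under (B2), take $Y_i=z_iz_i'$ with $z_i=(1,X_i')'$, let $W(y)$ be the quadratic form $B\mapsto\operatorname{tr}(ByBy)$ on symmetric matrices, and take $L=8L_2$.

In both cases $\theta_0$ is the maximum likelihood estimate with the final weights. If some step is undefined, we return a fixed parameter value. We compute $\theta_0$ from one half of the sample and apply (S1)–(S2) to the other half.

**THEOREM 4.2.** *Let the family be regular, with kurtosis at most $K$. Put $(L_0,D)=(L_1,d)$ if (B1) is used, and $(L_0,D)=(L_2,d^2)$ if (B2) is used. The estimator is computed in time polynomial in $n$, $d$ and $K$. If $u\ge1$,*
$$\varepsilon\le\frac{c}{KL_0}\qquad\text{and}\qquad n\ge CKL_0D(u+\log d),$$
*then (4.1) holds with probability at least $1-e^{-u}$, for every $\theta_*\in\Theta$ and every $G$.*

**REMARKS.** (1) For bounded $K$, the order of (4.1) is optimal among proper estimators. The two models in the proof of Theorem 3.1 can generate identically distributed data, which forces an error of order $\varepsilon$. The term $\sqrt{d/n}$ is the usual minimax rate for clean data on the ball in (A).

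(2) Whenever an SB-robust functional exists, Theorem 4.2 gives a polynomial-time estimator with error constant at most $C\Gamma^2$, valid at least for $\varepsilon\le c/(K^2d)$ and polynomially large $n$. For log-concave carriers the constant is universal and the range is $\varepsilon\le c/\log(d+1)$. We do not know whether, in polynomial time, the range can be made dimension-free for every self-concordant family, or whether $\sqrt K$ can be replaced by $\Gamma$.

(3) Theorem 4.1 does not require global self-concordance. Suppose that at $\theta_0$ the sufficient statistic has covariance bounded below and uniformly exponential tails in all directions, as in Diakonikolas, Kane, Stewart and Sun (2021). Both properties persist under small tilts, so (A) holds with $K$ depending only on those bounds. With their estimator as an independent pilot, and simulation available near it, (4.1) removes their logarithmic factor under $\varepsilon$-contamination.

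## 5. SB-robust estimators on hyperspheres

Let $p\ge2$. On the unit sphere of $\mathbb R^p$, the von Mises–Fisher densities are proportional to $\exp(\kappa\mu'x)$, so $\theta=\kappa\mu$ and $d=p$. The Bingham densities are proportional to $\exp(x'Bx)$, and $d=p(p+1)/2-1$. Neither carrier is log-concave, and by Example 3.2 the family that combines them admits no SB-robust estimator. We also include the $p$-variate normal family with unknown mean and covariance, for which $d=p(p+3)/2$.

**THEOREM 5.1.** *The von Mises–Fisher, Bingham and normal families satisfy $K\le C$ and (B1) with $L_1\le C$, for a universal constant $C$.*

**COROLLARY 5.1.** *In each of these families, let $\varepsilon\le c$, $u\ge1$ and $n\ge Cd(u+\log d)$. At every parameter value, with probability at least $1-e^{-u}$, the estimator of Theorem 4.2 satisfies*
$$d_{\rm KL}(P_{\theta_*},P_{\hat\theta})\le C\big\{\varepsilon+\sqrt{(d+u)/n}\big\}.$$
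*In the von Mises–Fisher case with $\kappa>0$ and mean resultant length $\rho=|m(\theta_*)|$, the fitted direction also satisfies*
$$\sqrt{\kappa\rho}\,|\hat\mu-\mu|\le C\big\{\varepsilon+\sqrt{(p+u)/n}\big\}.\tag{5.1}$$

The left side of (5.1) is the standardized distance (3.1) of He and Simpson (1992). The bound is uniform in $p$ as well as in $\kappa$, and the concentration is estimated at the same time.

## 6. Proofs

By Fatou's lemma, if $\psi$ is bounded on a half-open segment in $\Theta$, then the missing endpoint lies in $\Theta$. Since $\Theta$ is open, a segment cannot leave $\Theta$ while the second derivative of $\psi$ along it stays bounded. We use this without further comment.

For a standardized score $Z$, write $\Lambda(t)=Ee^{tZ}$. This function increases continuously from 1 to $\infty$ over the nonnegative part of its domain. For a bounded domain this follows from the preceding remark, and otherwise from $P(Z>0)>0$.

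**PROOF OF PROPOSITION 2.1.** Hölder's inequality gives $1\le(E|Z|)^2EZ^4$, so $\Gamma^2\le K$.

Suppose $M<\infty$. The function $\{(\log\Lambda)''\}^{-1/2}$ equals 1 at 0 and is $M/2$-Lipschitz. With $t=1/\max(1,M)$, we therefore have $(\log\Lambda)''\le4$ on $[-t,t]$. Hence
$$t^4EZ^4/24\le E\cosh(tZ)-1\le e^{2t^2}-1\le7t^2,$$
which bounds $K$.

Finally, since $\Gamma\ge1$, it suffices to consider a score with $s=EZ^3>1$. The function $\Lambda''$ is log-convex, with logarithmic derivative $s$ at 0. So $\Lambda'''\ge s\Lambda''$ for $t\ge0$, and integration gives
$$\Lambda''\ge1+s\Lambda',\qquad\Lambda'\ge s(\Lambda-1).$$
Choose $t$ with $\Lambda'(t)=1$. Then $1\le\Lambda(t)\le1+1/s$ and $\Lambda''(t)\ge1+s$.

Under the law tilted by $e^{tZ}$, the variable $Z$ has mean in $[0,1]$ and variance at least $s-1$. Its mean absolute deviation is at most
$$2E(Z_+e^{tZ})\le2\{\Lambda'(t)+EZ_-\}\le3 .$$
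Thus $s\le1+9\Gamma^2\le10\Gamma^2$. □

**PROOF OF THEOREM 3.1.** Take any standardized score under $P=P_\theta$, with its sign chosen so that $EZ^3\ge0$. Put $a=E|Z|$. Since $\Lambda''''\ge0$, the function $\Lambda''$ is nondecreasing for $t\ge0$.

Let $s=\frac12\min(\varepsilon,\varepsilon^2/a^2)$, and choose $t>0$ with $\Lambda(t)=1+s$. Taylor's formula gives $t^2/2\le s$ and $\Lambda(t/2)\le1+s/4$. The member $dQ=e^{tZ}dP/(1+s)$ of the family then satisfies
$$d_{\rm H}^2(P,Q)\ge2-\frac{2(1+s/4)}{\sqrt{1+s}}\ge\frac s5$$
and
$$d_{\rm V}(P,Q)\le s+E(1-e^{tZ})_+\le s+ta/2\le\varepsilon .$$
The measure $(1-\varepsilon)\max(P,Q)$ has mass at most 1. So some distribution $H$ is an $\varepsilon$-contamination of both $P$ and $Q$. One of these is at Hellinger distance at least $\frac12\sqrt{s/5}$ from $T(H)$. Therefore
$$\sup_\theta b_T(\varepsilon;\theta)\ge\sqrt{s/10}\ge\tfrac15\min(\varepsilon/a,\sqrt\varepsilon).$$
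Taking the supremum over scores proves the lower bound.

The functional $T(H)=H$ has $b_T^2\le-2\log(1-\varepsilon)\le4\varepsilon$. This proves the upper bound when $\Gamma=\infty$ or $\varepsilon\ge1/(64\Gamma^2)$.

In the remaining case, let $T(H)$ minimize $d_{\rm V}(\cdot,H)$ over the family, as in Donoho and Liu (1988), with an arbitrary member chosen if there is no minimizer. Suppose $d_{\rm V}(P_\theta,H)\le\varepsilon<1/(64\Gamma^2)$. Every member at least as close to $H$ is within $2\varepsilon$ of $P_\theta$. By Lemma 6.1 a minimizer exists, and $d_{\rm KL}(P_\theta,T(H))\le16\Gamma\varepsilon$. □

**LEMMA 6.1.** *Suppose $\Gamma<\infty$ and $d_{\rm V}(P_\theta,P_{\tilde\theta})<1/(32\Gamma^2)$. Then*
$$d_{\rm KL}(P_\theta,P_{\tilde\theta})\le8\Gamma\,d_{\rm V}(P_\theta,P_{\tilde\theta}),$$
*and $\tilde\theta$ lies in a compact subset of $\Theta$ depending only on $\theta$.*

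**PROOF.** Consider the ray $P_t=P_{\theta+tv}$ through $\tilde\theta$. Let $\mu(t)$, $\sigma(t)$ and $a(t)$ be the mean, standard deviation and mean absolute deviation of $Y=v'X$. Scale $v$ so that $a(0)=1$.

For fixed $b$, the derivative of $E_t|Y-b|$ is $\operatorname{Cov}_t(|Y-b|,Y)$, which is at most $\sigma^2$ in absolute value. Also $\mu'=\sigma^2$. Hence $a$ is locally Lipschitz with $|a'|\le2\sigma^2\le2\Gamma^2a^2$, so $1/a$ is $2\Gamma^2$-Lipschitz. For $0\le t\le1/(4\Gamma^2)$, it follows that the ray stays in $\Theta$, that $\sigma(t)\le2\Gamma$, and that $d_{\rm KL}(P_0,P_t)\le2\Gamma t$.

The function $\phi(t)=P_t\{Y>\mu(0)\}$ is nondecreasing on its whole domain, with $\phi'(0)=1/2$ and $|\phi''|\le\sigma^2$. Thus $\phi(t)-\phi(0)\ge t/4$ for $t\le1/(8\Gamma^2)$. The hypothesis forces $\tilde\theta=\theta+tv$ with $t\le4d_{\rm V}(P_\theta,P_{\tilde\theta})<1/(8\Gamma^2)$. Both claims follow, since $v\mapsto E_\theta|v'(X-m(\theta))|$ is a norm. □

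**PROOF OF THEOREM 3.2.** By Proposition 2.1, (e) is equivalent to $\Gamma<\infty$. By (3.1), so is (c). The last assertion of Theorem 3.1 shows that (e) implies (b), with slope at least $1/(16\Gamma)$. Clearly (b) implies (a).

If $\Gamma<\infty$, then $d_{\rm H}\le8\Gamma d_{\rm V}$. This follows from Lemma 6.1 when $d_{\rm V}<1/(32\Gamma^2)$, and from $d_{\rm H}^2\le2d_{\rm V}$ otherwise.

Conversely, along any line in $\Theta$ the density is continuously differentiable in $L^1$, and its square root is continuously differentiable in $L^2$. In the notation of Lemma 6.1,
$$\frac{d_{\rm H}(P_s,P_t)}{d_{\rm V}(P_s,P_t)}\longrightarrow\frac{\sigma(t_0)}{a(t_0)}\qquad\text{as }s,t\to t_0,\ s\ne t.\tag{6.1}$$
So (d) implies $\Gamma<\infty$.

Finally, assume (a). By (2.1) there is $\gamma<\infty$ such that, for every $\theta$, $b_T(\varepsilon;\theta)\le\gamma\varepsilon$ for all $\varepsilon$ below some $\varepsilon_0(\theta)>0$. On any compact segment in $\Theta$, there is an integer $l$ such that $\varepsilon_0>1/l$ at infinitely many points. These points accumulate at some $t_0$.

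Take two of them, $s$ and $t$, near $t_0$, and put $\varepsilon=d_{\rm V}(P_s,P_t)$. The two laws have a common $\varepsilon$-contamination, so $d_{\rm H}(P_s,P_t)\le\sqrt2\gamma\varepsilon$. By (6.1), $\sigma(t_0)/a(t_0)\le\sqrt2\gamma$. The segment was arbitrary and $\sigma/a$ is continuous, so $\Gamma\le\sqrt2\gamma$. □

**PROOF OF THEOREM 4.1.** We use Lemmas 6.2 and 6.3 below. Write $P_*=P_{\theta_*}$, $\alpha=\sqrt{(d+u)/n}$ and $\zeta=\varepsilon+2\alpha$. All matrices produced by (S1) lie in
$$\mathcal A=\{A:A\succeq A_0,\ \operatorname{tr}A\le2\eta\}.$$
The projection in (S2) ensures that
$$|\theta_j|\le2\delta_0,\qquad|\hat\theta-\theta_j|\le2\delta_j .\tag{6.2}$$
By Lemma 6.2, $d_{\rm KL}(P_*,P_{\hat\theta})\le2|\hat\theta-\theta_*|\le6\delta_0$. We may therefore assume $\zeta\le1/2$.

There are $O(\log n)$ stages, each with $O(Kd^2\sqrt n)$ steps. The integrands are bounded by $d/\eta$. By Hoeffding's inequality, polynomially many fresh draws give all the required accuracies with probability at least $1-e^{-n}$.

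Write $H_n=(1-\hat\varepsilon)P_n+\hat\varepsilon G_n$, where $P_n$ is the empirical distribution of the clean observations. With probability at least $1-e^{-u}$, the simulations are accurate, $\hat\varepsilon\le\varepsilon+\alpha$, and the conclusions of Lemma 6.3 hold. For the last of these, we condition on which observations are clean. We work on this event.

We claim that, for a universal $C_2\ge1$,
$$|\theta_j-\theta_*|\le\delta_j\ \text{ and }\ \delta_j\ge C_2k\zeta\quad\Longrightarrow\quad|\theta_{j+1}-\theta_*|\le\delta_j/2.\tag{6.3}$$
Granting this, let $j$ be the first index with $\delta_j<C_2k\zeta$. The iterate $\theta_j$ exists because $\zeta\ge n^{-1/2}$. By induction and (6.2), $|\hat\theta-\theta_*|\le3\delta_j\le3C_2k\zeta$, which proves (4.1).

To prove (6.3), write $\theta=\theta_j$, $\delta=\delta_j$ and $\Delta=\theta_*-\theta$. For bounded $f$,
$$(P_*-P_\theta)f=\int_0^1\operatorname{Cov}_{\theta+t\Delta}(f,\Delta'x)\,dt.\tag{6.4}$$
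In particular, $|(P_*-P_\theta)f|\le2\delta\sup_t\|f\|_{L^2(P_{\theta+t\Delta})}$.

*The weighted mean retains the signal.* We have $1-w_A\le1-\chi+2x'Ax$. So under any model in the ball (A), $E(1-w_A)\le C\eta$ for $A\in\mathcal A$. Hölder's inequality gives $\|(1-w_A)v'x\|_{L^2}\le C(K\eta)^{1/4}$ for unit $v$. Hence, for $|\tilde\theta|\le2\delta_0$,
$$\|\operatorname{Cov}_{\tilde\theta}(w_Ax,x)-I\|\le6c_0+Cc_1^{1/4}.$$
Fix $c_0$ and $c_1$ so that this is at most $1/8$. By (6.4),
$$|(P_*-P_\theta)(w_Ax)-\Delta|\le\delta/8.\tag{6.5}$$

*Step (S1) stops before its budget is spent.* Put $\phi_A=\chi/(1+x'Ax)$ and $\Phi(A)=(P_\theta-H_n)\phi_A$. For a unit vector $v$ and $s=\eta/N$,
$$0\le\phi_{A+svv'}-\phi_A+sw_A(v'x)^2\le s^2d^2/\eta^2\le s\tau/4 .$$
If $C_1\ge4$, the simulation error is at most $\tau/4$. Each update therefore increases $\Phi$ by at least $s\tau/2$, and $N$ updates would increase it by at least $\eta\tau/2$.

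On the other hand, $f=\phi_{A_0}-\phi_A$ satisfies $0\le f\le\min\{1,x'(A-A_0)x\}$. Its $L^2$ norm is thus at most $Ck\eta$ throughout the ball. By Lemma 6.3 and (6.4),
$$\Phi(A)-\Phi(A_0)=(H_n-P_*)f+(P_*-P_\theta)f\le C\zeta+Ck\eta\delta\le Ck\eta\delta .$$
The last step uses $\zeta\le\delta/k=k\eta\delta/c_1$. Fix $C_1$ so large that this is less than $\eta\tau/2$. The loop then ends with
$$(H_n-P_\theta)(w_Axx')\preceq2\tau I.\tag{6.6}$$

*The remaining contamination has little effect.* Let
$$R=H_n-(1-\hat\varepsilon)P_*=(1-\hat\varepsilon)(P_n-P_*)+\hat\varepsilon G_n .$$
Since $G_n$ is a positive measure, Lemma 6.3 shows that the quadratic form
$$q(a,v)=R\{w_A(ak+v'x)^2\}+CK\alpha(a^2+|v|^2)$$
is nonnegative. The same lemma gives $q(1,0)\le CK\zeta$.

Now write $R=(H_n-P_\theta)+(P_\theta-P_*)+\hat\varepsilon P_*$. For unit $v$, (6.6) and (6.4) give
$$q(0,v)\le2\tau+Ck\delta+CK\zeta\le Ck\delta .$$
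The bilinear form of $q$ takes the value $kR(w_Av'x)$ at the pair $(1,0)$, $(0,v)$. By the Cauchy–Schwarz inequality,
$$|R(w_Ax)|^2\le C\zeta k\delta\le C\delta^2/C_2 .$$

Combining this with (6.5), the vector computed in (S2) differs from $\Delta$, before projection, by at most
$$\delta/8+|R(w_Ax)|+\hat\varepsilon|P_*(w_Ax)|+n^{-1/2}.$$
This is at most $\delta/2$ when $C_2$ is large. Projection on a ball containing $\Delta$ cannot increase the distance to $\Delta$, so (6.3) follows. □

**LEMMA 6.2.** *Assume (A), in the standardized coordinates.*

(i) *For $|\theta|\le1/k$ and unit $v$,*
$$\tfrac14I\preceq V(\theta)\preceq4I,\quad\|V(\theta)-I\|\le3k|\theta|,\quad P_\theta(v'x)^2\le C,\quad P_\theta(v'x)^4\le CK .$$

(ii) *If $|y|\le1/(12k)$, then $y=m(\theta)$ for some $|\theta|\le2|y|$.*

*If $K$ bounds the kurtosis throughout the family, then (A) holds at every $\theta_0$.*

**PROOF.** These are standard self-concordance estimates. By Cauchy–Schwarz,
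$$|D^3\psi(\theta)[h,v,v]|\le k\|h\|_\theta\|v\|_\theta^2 .$$
Put $r=k|\theta|/2\le1/2$. Taking $h=v=\theta$ along the segment from 0 to $\theta$ gives $\|\theta\|_{t\theta}\le|\theta|/(1-tr)$. Under a global kurtosis bound, this also shows that the segment stays in $\Theta$.

Integrating the resulting bound on the derivative of $\log v'V(t\theta)v$ gives
$$(1-r)^2I\preceq V(\theta)\preceq(1-r)^{-2}I .$$
Part (i) follows, using $|m(\theta)|\le4|\theta|$. For (ii), the map $\theta\mapsto\theta-m(\theta)+y$ is a contraction of the ball of radius $2|y|$ into itself. □

**LEMMA 6.3.** *Let $P_n$ be the empirical distribution of at least $n/2$ independent draws from $P_*$. With probability at least $1-e^{-u}/3$, for all $A\in\mathcal A$, $a\in\mathbb R$ and $v\in\mathbb R^d$,*
$$|(P_n-P_*)\phi_A|+|(P_n-P_*)w_A|\le C\alpha,$$
$$(P_n-P_*)\{w_A(ak+v'x)^2\}\ge-CK\alpha(a^2+|v|^2).$$

**PROOF.** We use the variational method of Catoni (2007), as applied to lower tails by Oliveira (2016). Let $f_\xi\ge0$ be functions indexed by $\xi$, let $\pi_0$ be a fixed law for $\xi$, and let $t>0$. We have $P_*e^{-tf}\le\exp(-tP_*f+t^2P_*f^2/2)$ for $f\ge0$. Markov's inequality and the variational formula for relative entropy then give, with probability at least $1-e^{-u-4}$ and for all laws $\pi$,
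$$(P_*-P_n)\int f_\xi\,d\pi\le\frac t2\int P_*f_\xi^2\,d\pi+\frac{2\{\mathrm{KL}(\pi\|\pi_0)+u+4\}}{tn}.\tag{6.7}$$

Let $U$ be a $d\times l$ matrix, with $l=2$ or $4$. Let its columns be independent, with law $N(0,A)$ under $\pi$ and $N(0,A_0)$ under $\pi_0$. For $A\in\mathcal A$,
$$\int e^{-|U'x|^2/2}\,d\pi=(1+x'Ax)^{-l/2},\qquad\mathrm{KL}(\pi\|\pi_0)\le\tfrac l2\{\operatorname{tr}(A_0^{-1}A)-d\}\le2d .$$
For a fixed function $g$ with values in $[0,1]$, apply (6.7) with $t=\alpha$ to $f=ge^{-|U'x|^2/2}$ and to $1-f$. This yields
$$\sup_{A\in\mathcal A}\big|(P_n-P_*)\{g(1+x'Ax)^{-l/2}\}\big|\le C\alpha.\tag{6.8}$$
Taking $g=\chi$ and $l=2,4$ proves the first claim.

For the second claim, put $z=(k,x')'$ and let $y_0=(a,v')'$ be a unit vector. Adjoin to $U$ an independent vector $y$, with law $N(y_0,I/d)$ under $\pi$ and $N(0,I/d)$ under $\pi_0$. This adds $d/2$ to the relative entropy. With $l=4$ and $f=\chi e^{-|U'x|^2/2}(y'z)^2$,
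$$\int f\,d\pi=w_A\{(y_0'z)^2+(K+|x|^2)/d\},\qquad\int P_*f^2\,d\pi\le CK^2 .$$
Apply (6.7) with $t=\alpha/K$. The deviation of the extra term $w_A(K+|x|^2)/d$ is at most $CK\alpha$, by (6.8) with $g=\chi$ and with $g=\chi\eta|x|^2/d$. We have used (6.7) seven times, and $7e^{-4}<1/3$. □

**PROOF OF THEOREM 4.2.** Condition on the first half of the sample and apply Theorem 4.1, with $u+1$ in place of $u$. It suffices to show that $\|\theta_*-\theta_0\|_{\theta_0}\le c_0/k$ with probability at least $1-e^{-u-1}$. We use Lemma 6.4 below, with $\gamma=c/(KL_0)$ and $c$ small.

Under (B1), the hypotheses of that lemma hold with $r=1/(12k)$, by Lemma 6.2(ii) at $\theta_*$. Its conclusion is that $m(\theta_*)$ is within $C\sqrt c/k$ of $m(\theta_0)$, in the coordinates standardized at $\theta_0$. Lemma 6.2(ii) at $\theta_0$ finishes this case.

Under (B2), use coordinates standardized at $\theta_*$. This is permissible because the procedure is affine equivariant. The convex set is the positive semidefinite cone, the clean mean is $\mu=I$, and
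$$|h|_y=\|y^{-1/2}hy^{-1/2}\|_F,$$
where $\|\cdot\|_F$ is the Frobenius norm. So we may take $r=1/2$.

Writing $z'Bz=B_{00}+2b'x+x'B_1x$, we have
$$\operatorname{Var}(z'Bz)\le8|b|^2+2L_2\operatorname{tr}B_1^2\le4L_2\operatorname{tr}(B\mu B\mu).$$
Put $R=|\mu-y|_y$, so that $\mu\preceq(1+R)y$. The quantity $\operatorname{tr}(ByBy)$ is nondecreasing in $y\succeq0$. Hence (6.9) holds with $L=8L_2$.

The filter therefore ends with $R\le C\sqrt c/k$. Then $\|y-I\|\le2R$, so the weighted mean of the $X_i$ has norm at most $2R$. Lemma 6.2 gives $\|\theta_0-\theta_*\|_{\theta_*}\le4R$ and $\|\theta_0-\theta_*\|_{\theta_0}\le8R\le c_0/k$. □

**LEMMA 6.4.** *Let $Y_1,\dots,Y_n$ be independent draws from $(1-\varepsilon)P+\varepsilon G$ on a closed convex subset of $\mathbb R^D$, where $P$ has mean $\mu$ and covariance $\Sigma_0$. Let $W$ be positive definite on the interior of this set, and write $|h|_y^2=h'W(y)^{-1}h$. Suppose that, for some $r\le1\le L$, the interior contains $\{y:|y-\mu|_\mu\le r\}$ and*
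$$\Sigma_0\preceq L(1+|\mu-y|_y^2)W(y)\qquad\text{for all interior }y.\tag{6.9}$$
*If $\varepsilon\le\gamma\le cr^2/L$, $u\ge1$ and $n\ge CD(u+\log D)/\gamma$, then with probability at least $1-e^{-u}$ the filter (F) stops within $n$ updates at a point with $|\mu-y|_y^2\le CL\gamma$.*

**PROOF.** Let $S$ be the set of clean indices with $|\Sigma_0^{-1/2}(Y_i-\mu)|^2\le D/\gamma$, the inverse being taken on the range of $\Sigma_0$. Each index lies outside $S$ with probability at most $2\gamma$. By Chernoff's bound, $|S^c|\le3\gamma n$ except with probability $e^{-\gamma n/6}$.

The vectors $\xi_i=\Sigma_0^{-1/2}(Y_i-\mu)1\{i\in S\}$ are independent, with $|\xi_i|^2\le D/\gamma$, $E\xi_i\xi_i'\preceq I$ and $|E\xi_i|\le\sqrt\gamma$. For such vectors, the matrix Chernoff and Bernstein inequalities [Tropp (2012)] give
$$n^{-1}\sum\xi_i\xi_i'\preceq2I,\qquad\Big|n^{-1}\sum\xi_i\Big|\le2\sqrt\gamma,\tag{6.10}$$
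except with probability $(2D+1)e^{-n\gamma/(4D)}$. Assume all these bounds.

We show inductively that
$$\sum_S(1-\omega_i)\le\sum_{S^c}(1-\omega_i).\tag{6.11}$$
Under (6.11), the normalized weights $p_i$ are at most $2/n$, and $b=\sum_{S^c}p_i\le6\gamma$. Let $y_S$ be the weighted mean over $S$. By (6.10) and Cauchy–Schwarz, $\{v'(y_S-\mu)\}^2\le C\gamma\,v'\Sigma_0v$ for all $v$.

Since $\Sigma_0\preceq LW(\mu)$, the point $y_S$ is interior. Hence so is $y$. The between-group part of $\Sigma$ gives $(1-b)\{v'(y-y_S)\}^2\le b\,v'\Sigma v$. Therefore
$$\{v'(y-\mu)\}^2\le C\gamma(v'\Sigma_0v+v'\Sigma v).$$
Put $R=|\mu-y|_y$, and maximize over $v'W(y)v=1$. By (6.9), $R^2\le C\gamma\{L(1+R^2)+\lambda\}$. As $\gamma L$ is small,
$$R^2\le C\gamma(L+\lambda).\tag{6.12}$$

For the direction chosen in (F), relations (6.9), (6.10) and (6.12) give
$$\sum_Sp_it_i\le8v'\Sigma_0v+2R^2\le8L+10LR^2\le9L+\lambda/10 .$$
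If $\lambda>25L$, this is less than half of $\sum p_it_i=\lambda$. The update then removes more weight from $S^c$ than from $S$, so (6.11) persists. Each update sets a positive weight to zero, so the filter stops within $n$ updates. At that point $\lambda\le25L$, and (6.12) is the assertion. □

**PROOF OF THEOREM 5.1.** We use Lemma 6.5 below. We also use Bonami's inequality: $Ef^4\le81(Ef^2)^2$ for a polynomial $f$ of degree at most two in independent signs or independent standard normal variables [see O'Donnell (2014)].

*Bingham family.* The sufficient statistic is $XX'$, with mean matrix $m$. Rotate so that the parameter is diagonal. The variables $y_i=X_i^2$ then have the law in Lemma 6.5 with $\beta=1/2$, and $m=\operatorname{diag}(m_i)$. Given $y$, the signs of the $X_i$ are independent and symmetric.

Write $X'BX=\sum B_{ii}y_i+O$. Then
$$E(O\mid y)=0,\qquad E(O^2\mid y)=2\sum_{i\ne j}B_{ij}^2y_iy_j .$$
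By Lemma 6.5 and Bonami's inequality, both $EO^2$ and $(EO^4)^{1/2}$ are of order $\sum_{i\ne j}B_{ij}^2m_im_j$. The diagonal part is uncorrelated with $O$ and is covered by the same lemma. Hence $K\le C$, and
$$\operatorname{Var}(X'BX)\asymp\min_t\operatorname{tr}\{(B-tI)m(B-tI)m\}.\tag{6.13}$$

Let $\tilde m$ be another mean matrix, and let $R^2$ be the quantity $h'V^{-1}h$ in (B1). By (6.13) with $B=vv'$,
$$v'(\tilde m-m)v\le R\,\{\operatorname{Var}(v'X)^2\}^{1/2}\le CR\,v'mv .$$
Thus $\tilde m\preceq(1+CR)m$. The right side of (6.13) is nondecreasing and homogeneous of degree two in $m$, so (B1) follows.

*Normal family.* Bonami's inequality gives $K\le81$. Put $z=(1,X')'$, $m=Ezz'$ and $J=\operatorname{diag}(1,0,\dots,0)$. Then
$$\operatorname{Var}(z'Bz)=2\min_t\operatorname{tr}\{(B-tJ)m(B-tJ)m\}.$$
This is immediate at the standard normal, and both sides are affine invariant. The preceding argument now gives (B1).

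*Von Mises–Fisher family.* Put $y_1=(1+\mu'X)/2$ and $y_2=(1-\mu'X)/2$. This pair has the law in Lemma 6.5 with $\beta=(p-1)/2$ and means $(1\pm\rho)/2$. Moreover,
$$X=(y_1-y_2)\mu+2\sqrt{y_1y_2}\,U,$$
where $U$ is uniform on the unit sphere of $\mu^\perp$ and independent of $y$.

The two summands are uncorrelated. By Lemma 6.5, their projections have bounded kurtosis. Their variances, along $\mu$ and along unit vectors in $\mu^\perp$ respectively, are of orders $(1-\rho^2)^2/p$ and $(1-\rho^2)/p$. So $K\le C$ and, with $m=\rho\mu$,
$$pV\asymp(1-\rho^2)(I-mm').\tag{6.14}$$

Let $\mathcal E(m)=\{h:h'V^{-1}h\le1\}$. By (6.14), $\sqrt p\,\mathcal E(m)$ agrees up to universal dilations with the Macbeath region of the unit ball,
$$\mathcal M(m)=\{h:|m\pm h|\le1\}=\{h:|h|^2+2|m'h|\le1-\rho^2\}.$$
Suppose $\tilde m-m\in R\,\mathcal E(m)\subset CR\,\mathcal M(m)$. Then $m$ is a convex combination of $\tilde m$, with weight $1/(1+CR)$, and a point of the unit ball. Hence $\mathcal M(\tilde m)\subset(1+CR)\mathcal M(m)$. This gives $\mathcal E(\tilde m)\subset C(1+R)\mathcal E(m)$, which is (B1). □

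**LEMMA 6.5.** *Let $\beta\ge1/2$, and let $y$ have density proportional to $\prod_iy_i^{\beta-1}e^{-\lambda_iy_i}$ on a probability simplex. Put $m_i=Ey_i$. With universal constants,*
$$Ey_i^4\le Cm_i^4,\qquad Ey_iy_j\ge cm_im_j .$$
*For every $\ell=\sum b_iy_i$,*
$$\operatorname{Var}\ell\ \asymp\ \{E(\ell-E\ell)^4\}^{1/2}\ \asymp\ \beta^{-1}\min_t\sum_i(b_i-t)^2m_i^2 .$$

**PROOF.** Add a constant to all the $\lambda_i$ so that $\lambda_i=\beta/s_i$, with $s_i>0$ and $\sum s_i=1$. This is the saddlepoint normalization of Kume and Wood (2005). Put
$$S=\sum s_iy_i,\qquad\sigma^2=\sum s_i^2,\qquad\ell_0=\sum b_i(y_i-s_i),\qquad N_b^2=\min_t\sum(b_i-t)^2s_i^2 .$$
Integrate by parts in the direction $e_i-e_j$. The boundary terms vanish because $\beta>0$, so for smooth $F$,
$$E\{y_iy_j(\partial_i-\partial_j)F\}=E\big[F\{(\lambda_i-\lambda_j)y_iy_j-\beta(y_j-y_i)\}\big].$$
Take $F=g(\ell)$, multiply by $s_is_jb_i$, and sum over $i$ and $j$. Since $\sum y_j=\sum s_j=1$, the result is
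$$\beta E\{S\ell_0g(\ell)\}=\tfrac12E\Big\{g'(\ell)\sum_{i,j}s_is_jy_iy_j(b_i-b_j)^2\Big\}.\tag{6.15}$$
Let $P$ be the law of $y$, and define $dQ=S\,dP/ES$. Then (6.15) reads
$$\beta E_Q\{\ell_0g(\ell)\}=E_Q\{g'(\ell)J_b\},\qquad J_b=\min_t\sum_is_iy_i(b_i-t)^2 .\tag{6.16}$$

*Positive moments under $Q$.* Taking $g=1$ gives $E_Qy_i=s_i$. For $\ell=y_i$ we have $J_b\le s_iy_i$, so
$$E_Qy_i^{q+1}\le(1+2q)s_iE_Qy_i^q .$$
Hence $\|y_i\|_{L^{12}(Q)}\le Cs_i$. For general $b$, Minkowski's inequality then gives $\|J_b\|_{L^6(Q)}\le CN_b^2$. Taking $g(\ell)=\ell_0^{11}$ in (6.16) and applying Hölder's inequality,
$$\|\ell_0\|_{L^{12}(Q)}^2\le CN_b^2/\beta .$$

*Negative moments under $Q$.* Suppose that $\ell>0$, $E_Q\ell=1$ and $J_b\le a\beta\ell$. Take $g(\ell)=-(\ell+\delta)^{-r}$ in (6.16), and let $\delta\downarrow0$. For $0<r<1/a$, this gives
$$(1-ra)E_Q\ell^{-r}\le E_Q\ell^{1-r}.$$
For $\ell=y_i/s_i$ we may take $a=2$. Hence $E_Q(y_i/s_i)^{-1/4}\le2$.

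For $\ell=S/\sigma^2$, the choice $t=\max_is_i/(2\sigma^2)$ shows that $J_b\le\ell/4$, so we may take $a=1/2$. Using $r=1/2$ and then $r=3/2$ gives $E_Q(S/\sigma^2)^{-3/2}\le16/3$.

*Return to $P$.* By Jensen's inequality, $E_Q(\sigma^2/S)\ge1$, so $dP/dQ\le\sigma^2/S$. Hölder's inequality now gives $E|f|\le C\|f\|_{L^3(Q)}$ for every $f$. Under $P$, therefore,
$$\|y_i\|_4\le Cs_i,\qquad\|S\|_4\le C\sigma^2,\qquad\|\ell_0\|_4\le CN_b/\sqrt\beta,\qquad E(y_i/s_i)^{-1/12}\le C .$$
The last bound implies $P(y_i\le cs_i)\le1/4$. It follows that $m_i\asymp s_i$ and $Ey_iy_j\ge cs_is_j$.

Only the lower bound for the variance remains. Take $g(\ell)=\ell-E\ell$ in (6.15). Its right side is at least
$$\tfrac c2\sum_{i,j}s_i^2s_j^2(b_i-b_j)^2=c\sigma^2N_b^2 .$$
Its left side is at most
$$\beta\|S\|_4\|\ell_0\|_4\sqrt{\operatorname{Var}\ell}\le C\sigma^2N_b\sqrt{\beta\operatorname{Var}\ell}.$$
Hence $\operatorname{Var}\ell\ge cN_b^2/\beta$. □

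**PROOF OF COROLLARY 5.1.** The first bound follows from Theorems 4.2 and 5.1. For (5.1), put $m=m(\theta_*)$, $\hat m=m(\hat\theta)$ and $\delta=d_{\rm KL}(P_{\theta_*},P_{\hat\theta})$. Both parameters lie in the ball (A), so Lemma 6.2(i) gives
$$(\hat m-m)'V(\theta_*)^{-1}(\hat m-m)\le C\delta^2 .$$
By rotational equivariance of $m(\theta)$, the eigenvalue of $V(\theta_*)$ on $\mu^\perp$ is $\rho/\kappa$. By (6.14), $V(\theta_*)\preceq C(\rho/\kappa)I$. Therefore
$$|\hat\mu-\mu|\le2|\hat m-m|/\rho\le C\delta/\sqrt{\kappa\rho}.\qquad\square$$
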